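\documentclass[runningheads,envcountsect,envcountsame]{llncs}

\usepackage[utf8]{inputenc}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{thm-restate}

\newcommand{\ML}[1]{\mathsf{ML}^{#1}}
\newcommand{\lepoly}{\leq_{poly}}
\newcommand{\leexpr}{\leq_{expr}}
\newcommand{\Fac}{\mathrm{Fac}}

\title{A Short Proof That Modal Succinctness and Expressiveness Realize Every Countable Partial Order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Modal Succinctness and Expressiveness: A Short Proof}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
Schnoor showed that every countable partial order occurs both as the succinctness order and as the expressiveness order of a family of modal logics. We give a short, self-contained proof of this theorem and of its version for finite orders and single-step operators. All lower bounds come from one induction, which counts the worlds at which two fixed models disagree on a formula.
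\end{abstract}

\section*{Introduction}

Adding an operator to a modal logic may make new properties definable, or it may only shorten the definitions of old ones. French, van der Hoek, Iliev and Kooi~\cite{FHIK} proved exponential savings of the second kind, for instance for ``everybody knows,'' using the formula size games of Adler and Immerman~\cite{AI}. Such savings can even occur in both directions between the same two logics~\cite{HI}. Schnoor~\cite{Sch} then showed that every countable partial order arises by comparing the succinctness of equally expressive modal logics, and also by comparing the expressiveness of modal logics.

Schnoor's proof extends formula size games to generalized operators, establishes a pigeonhole theorem for game trees, and builds models with ``traps.'' Six lemmas then analyze the play of a minimal formula on these models. A companion theorem for finite orders uses two further model constructions, one for a game and one for a bisimulation. How much of this do the theorems require?

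We show that, for suitably chosen operators, one structural induction replaces all of it. We prove both main theorems of~\cite{Sch} with their original parameters:
\begin{enumerate}
 \item Every finite partial order $S$ is realized by single-step operators, given by Boolean functions of arity $\lceil\log_2(|S|+1)\rceil$.
 \item Every countable partial order is realized by arbitrary-step operators, given by finite languages over $\{1,2\}$.
\end{enumerate}

The idea is to change a variable $p$ at one world, and to count the worlds at which a formula notices the change. Our operators are chosen so that, on the part of the model where we count, one of them doubles this number while the others cannot increase it. A formula built from the others therefore needs $2^n$ occurrences of $p$ to imitate $n$ applications of the first.

The closest earlier technique is the path-set argument of Lutz~\cite{Lutz}, in which a basic modal formula is shown to be large because exponentially many words must occur along its branches. Jung and Ko{\l}odziejski~\cite[Proposition~3]{JK} argue similarly. Our count is a semantic form of that argument, in the style of the formal complexity measures for Boolean formulas~\cite{Weg}. The framework is Schnoor's, and like him we use the standard representation of an order by its principal down-sets. Our contribution is the choice of operators for which this elementary count proves both theorems.

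Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:main} states the theorems. Section~\ref{sec:count} presents the counting lemma. Sections~\ref{sec:single} and~\ref{sec:arbitrary} define the logics to which we apply it, and Section~\ref{sec:conclusion} concludes. The appendix contains the complete proofs, which use no outside results.

\section{Preliminaries}\label{sec:prelim}

We work with the notions of~\cite{Sch}. A Kripke model $M=(W,R_1,\dots,R_k,\Pi)$ consists of a non-empty set $W$ of worlds, binary relations $R_i$ on $W$, and a set $\Pi(q)\subseteq W$ for each propositional variable $q$. A \emph{successor selection function} $O$ assigns a set $O(M,w)\subseteq W$ to each model $M$ and world $w$.

\begin{definition}
For a set $\mathcal O$ of successor selection functions, the formulas of $\ML{\mathcal O}$ are
\[
 \varphi ::= q \mid \neg\varphi \mid \varphi\vee\varphi \mid \Box_O\varphi
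 \qquad (q\text{ a variable},\ O\in\mathcal O).
\]
Variables and connectives have their usual meaning, and $M,w\models\Box_O\varphi$ means that $M,w'\models\varphi$ for all $w'\in O(M,w)$.
\end{definition}

The \emph{size} of a formula is the number of nodes of its syntax tree. Two formulas are \emph{equivalent} if they agree at every world of every model. We use $\wedge$ as an abbreviation and write $\Box_O^n$ for $n$ nested copies of $\Box_O$.

\begin{definition}
Let $\mathcal O$ and $\mathcal O'$ be sets of successor selection functions.
\begin{itemize}
 \item $\ML{\mathcal O}\leexpr\ML{\mathcal O'}$ means that each $\varphi\in\ML{\mathcal O}$ has an equivalent $\psi\in\ML{\mathcal O'}$. If the converse holds too, the logics are \emph{equally expressive}.
 \item $\ML{\mathcal O}\lepoly\ML{\mathcal O'}$ means that, in addition, the size of $\psi$ can be bounded by a fixed polynomial in the size of $\varphi$.
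 \item $\ML{\mathcal O}$ is \emph{exponentially more succinct} than an equally expressive logic $\ML{\mathcal O'}$ if there are $c>1$ and formulas $\varphi_n\in\ML{\mathcal O}$ of size linear in $n$ such that all equivalents of $\varphi_n$ in $\ML{\mathcal O'}$ have size at least $c^n$.
\end{itemize}
\end{definition}

The last condition rules out $\ML{\mathcal O}\lepoly\ML{\mathcal O'}$.

For sets of words, $KL$, $L^n$ and $L^*$ denote concatenation, power and Kleene star, and $\varepsilon$ is the empty word. A \emph{factor} of a word is a contiguous, possibly empty, subword. We write $\Fac(L)$ for the set of all factors of words in $L^*$.

\section{Main Results}\label{sec:main}

The two statements below are Theorems~2.2 and~2.3 of~\cite{Sch}.

\subsection{Single Step Operators}

The \emph{type} of a pair $(w,w')$ of worlds is the vector in $\{0,1\}^k$ whose $i$-th entry is $1$ exactly if $(w,w')\in R_i$. A Boolean function $f\colon\{0,1\}^k\to\{0,1\}$ selects the set $O_f(M,w)$ of all $w'$ such that $f$ is $1$ on the type of $(w,w')$. We identify $f$ with $O_f$.

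\begin{restatable}{theorem}{thmsingle}\label{thm:single}
For every finite partial order $(S,\leq_S)$ there are sets $\mathcal F_s$ and $\mathcal G_s$ $(s\in S)$ of Boolean functions of arity $\lceil\log_2(|S|+1)\rceil$ with these properties, for all $s,t\in S$:
\begin{enumerate}
 \item Each of $\ML{\mathcal F_s}\leexpr\ML{\mathcal F_t}$ and $\ML{\mathcal G_s}\lepoly\ML{\mathcal G_t}$ is equivalent to $s\leq_S t$.
 \item $\ML{\mathcal G_s}$ and $\ML{\mathcal G_t}$ are equally expressive, and the first is exponentially more succinct than the second whenever $s\not\leq_S t$.
\end{enumerate}
\end{restatable}

\subsection{Arbitrary Step Operators}

Now let $k=2$, and regard a pair in $R_a$ as an edge labelled $a$. A language $L\subseteq\{1,2\}^*$ selects the set $O_L(M,w)$ of all endpoints of paths that start in $w$ and spell a word of $L$. We identify $L$ with $O_L$. The classical boxes $\Box_1$ and $\Box_2$ are given by the languages $\{1\}$ and $\{2\}$.

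\begin{restatable}{theorem}{thmarbitrary}\label{thm:arbitrary}
For every countable partial order $(S,\leq_S)$ there are sets $\mathcal K_s$ and $\mathcal L_s$ $(s\in S)$ of finite languages over $\{1,2\}$ with these properties, for all $s,t\in S$:
\begin{enumerate}
 \item Each of $\ML{\mathcal K_s}\leexpr\ML{\mathcal K_t}$ and $\ML{\mathcal L_s}\lepoly\ML{\mathcal L_t}$ is equivalent to $s\leq_S t$.
 \item $\ML{\mathcal L_s}$ and $\ML{\mathcal L_t}$ are equally expressive, and the first is exponentially more succinct than the second whenever $s\not\leq_S t$.
\end{enumerate}
\end{restatable}

\section{Counting Disagreements}\label{sec:count}

To treat both theorems together, we describe operators by sets of words over an alphabet $\Sigma$.
\begin{itemize}
 \item In the \emph{arbitrary-step setting}, $\Sigma=\{1,2\}$, and an \emph{operator} is a finite language $K\subseteq\Sigma^*$.
 \item In the \emph{single-step setting}, $\Sigma$ is the set of non-zero vectors in $\{0,1\}^k$, and an \emph{operator} is a set $K\subseteq\Sigma$ of one-letter words. It stands for the $k$-ary Boolean function that is $1$ exactly on $K$.
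\end{itemize}

\subsection{Model Construction}

We use two models $M^+$ and $M^-$ with the same worlds and relations. The worlds are the words in $\Sigma^*$. For each letter $a$ and word $x$ there is an edge from $ax$ to $x$. In the arbitrary-step setting this edge belongs to $R_a$ only, and in the single-step setting it has type $a$. There are no other edges. In particular, in the single-step setting all other pairs have type zero, which lies in no operator. So in both settings, for every operator $K$,
\begin{equation}\label{eq:select}
 O_K(M^\pm,y)=\{x\in\Sigma^* \mid y=ux\text{ for some }u\in K\}.
\end{equation}
Fix a variable $p$. In $M^+$, every variable is true everywhere. The model $M^-$ differs from $M^+$ only in that $p$ is false at $\varepsilon$.

\subsection{The Counting Lemma}

The two models disagree on $p$ at a single world, but they disagree on $\Box_L^np$ at every word of $L^n$. Counting disagreements inside $\Fac(L)$ gives our only lemma.

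\begin{restatable}{lemma}{lemcount}\label{lem:count}
In either setting, let $L$ be a non-empty operator whose words all have the same positive length, and let $\mathcal O$ be a set of operators.
\begin{enumerate}
 \item If $K\cap\Fac(L)=\emptyset$ for all $K\in\mathcal O$, then no formula of $\ML{\mathcal O}$ is equivalent to $\Box_Lp$.
 \item If $|K\cap\Fac(L)|\leq1$ for all $K\in\mathcal O$, then for all $n\geq0$, each formula of $\ML{\mathcal O}$ equivalent to $\Box_L^np$ contains at least $|L|^n$ occurrences of $p$.
\end{enumerate}
\end{restatable}

\section{Succinctness and Expressiveness for Single-Step Operators}\label{sec:single}

For sets of letters $K$ and $L$ we have $K\cap\Fac(L)=K\cap L$. Thus the first part of the lemma applies to distinct singletons, and the second to distinct two-element sets.

Let $S$ be finite with $|S|\geq2$, and let $k=\lceil\log_2(|S|+1)\rceil$. The alphabet $\Sigma$ has $N=2^k-1\geq|S|$ letters. Since $N\geq3$, it has $\binom N2\geq N$ subsets of size two. We can therefore choose pairwise distinct letters $a_r\in\Sigma$ and pairwise distinct two-element sets $E_r\subseteq\Sigma$, for $r\in S$. The families for Theorem~\ref{thm:single} are
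\begin{equation}\label{eq:single}
 \mathcal F_s=\bigl\{\{a_r\}\mid r\leq_S s\bigr\},\qquad
 \mathcal G_s=\{E_r\mid r\leq_S s\}\cup\bigl\{\{a\}\mid a\in\Sigma\bigr\}.
\end{equation}

\section{Succinctness and Expressiveness for Arbitrary-Step Operators}\label{sec:arbitrary}

For a countable order we need infinitely many languages, none of which contains a factor of a concatenation of words from another. We obtain them from the familiar coding of a number $\ell$ by the word $1\,2^\ell\,1$, where $2^\ell$ is a block of $\ell$ copies of the letter $2$. For $\ell\geq1$, define the \emph{marker language}
\[
 B_\ell=\{\,1\,2^\ell\,1\,1,\ \ 1\,1\,2^\ell\,1\,\}.
\]
It consists of two distinct words of length $\ell+3$.

Given a countable partial order, rename its elements so that $S$ is a set of positive integers. The order $\leq_S$ need not be related to the numerical order. The families for Theorem~\ref{thm:arbitrary} are
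\begin{equation}\label{eq:arbitrary}
 \mathcal K_s=\{B_r\mid r\leq_S s\},\qquad
 \mathcal L_s=\mathcal K_s\cup\bigl\{\{1\},\{2\}\bigr\}.
\end{equation}

This choice is what removes the need for traps. The proof in~\cite{Sch} uses the languages $A_\ell$ of alternating words of length $\ell$, which overlap: for example, $A_4\subseteq A_2A_2$. A single branch $\Box_{A_2}^{2n}p$ then follows all words of $A_4^n$, so a lower bound must also exploit the unwanted words that the branch follows. Marker languages have no such overlaps.

\section{Conclusion}\label{sec:conclusion}

Both of Schnoor's main theorems follow from one count on two models, using operators with at most two words or types each. Our logics differ from his, and we neither use nor reprove his finer results, namely the classification of all single-step logics and the separation of the alternation languages. It would be interesting to know for which other sets of finite languages a count of this kind determines relative succinctness.

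\appendix

\section{Proofs of Results in Main Paper}

\subsection{Proof of Lemma~\ref{lem:count}}

\lemcount*

\begin{proof}
Let $F=\Fac(L)$. For a formula $\varphi$, let $D(\varphi)$ be the set of words in $F$ at which $\varphi$ has different truth values in $M^+$ and $M^-$. Then $D(p)=\{\varepsilon\}$, and $D(q)=\emptyset$ for every other variable $q$. Moreover,
\begin{equation}\label{eq:rules}
\begin{aligned}
 D(\neg\varphi)&=D(\varphi),\\
 D(\varphi\vee\psi)&\subseteq D(\varphi)\cup D(\psi),\\
 D(\Box_K\varphi)&\subseteq (K\cap F)\,D(\varphi).
\end{aligned}
\end{equation}
The first two lines are immediate. For the third, let $y\in D(\Box_K\varphi)$. Since $K$ selects the same worlds from $y$ in both models, the models disagree on $\varphi$ at some selected world $x$. By~\eqref{eq:select}, $y=ux$ for some $u\in K$. Both $u$ and $x$ are factors of $y\in F$, so they lie in $F$. Hence $u\in K\cap F$ and $x\in D(\varphi)$.

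By $n$ applications of~\eqref{eq:select}, the formula $\Box_L^np$ fails at $y$ exactly if $y=ux$ with $u\in L^n$ and $p$ false at $x$. In $M^+$ this never happens, and in $M^-$ it happens exactly for $y\in L^n$. Since $L^n\subseteq F$, we obtain
\begin{equation}\label{eq:target}
 D(\psi)=L^n\quad\text{for every $\psi$ equivalent to $\Box_L^np$.}
\end{equation}

In part~1, induction with~\eqref{eq:rules} gives $D(\psi)\subseteq\{\varepsilon\}$ for all $\psi\in\ML{\mathcal O}$. As $L$ contains a non-empty word, the claim follows from~\eqref{eq:target} with $n=1$.

In part~2, \eqref{eq:rules} gives $|D(\Box_K\varphi)|\leq|D(\varphi)|$ for all $K\in\mathcal O$. So, by induction, each $\psi\in\ML{\mathcal O}$ has at least $|D(\psi)|$ occurrences of $p$. The words of $L$ have equal length, so $|L^n|=|L|^n$, and the claim follows from~\eqref{eq:target}.
\qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:single}}

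\thmsingle*

\begin{proof}
If $|S|\leq1$, take empty sets of functions. Otherwise take the families~\eqref{eq:single}. Since $\Box_{\{a,b\}}\varphi$ is equivalent to $\Box_{\{a\}}\varphi\wedge\Box_{\{b\}}\varphi$, and each $\mathcal G_s$ contains all singletons of $\Sigma$, the logics $\ML{\mathcal G_s}$ are equally expressive.

If $s\leq_S t$, then $\mathcal F_s\subseteq\mathcal F_t$ and $\mathcal G_s\subseteq\mathcal G_t$, so the identity translation gives both comparisons in item~1.

Let $s\not\leq_S t$, so that $r\neq s$ for all $r\leq_S t$. Then every member of $\mathcal F_t$ is disjoint from $\Fac(\{a_s\})$. By Lemma~\ref{lem:count}(1), the formula $\Box_{\{a_s\}}p\in\ML{\mathcal F_s}$ has no equivalent in $\ML{\mathcal F_t}$. Every $K\in\mathcal G_t$ is a singleton or a two-element set other than $E_s$, so $|K\cap\Fac(E_s)|=|K\cap E_s|\leq1$. By Lemma~\ref{lem:count}(2), the formula $\Box_{E_s}^np\in\ML{\mathcal G_s}$, of size $n+1$, requires size at least $2^n$ in $\ML{\mathcal G_t}$. Thus $\ML{\mathcal G_s}$ is exponentially more succinct than $\ML{\mathcal G_t}$, and both comparisons in item~1 fail.
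\qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:arbitrary}}

\thmarbitrary*

\begin{proof}
Take the families~\eqref{eq:arbitrary}. The formula $\Box_{B_r}\varphi$ is equivalent to the conjunction of $\Box_{u_1}\cdots\Box_{u_{r+3}}\varphi$ over the two words $u_1\cdots u_{r+3}\in B_r$. Hence each $\ML{\mathcal L_s}$ has exactly the expressive power of classical bimodal logic.

If $s\leq_S t$, then $\mathcal K_s\subseteq\mathcal K_t$ and $\mathcal L_s\subseteq\mathcal L_t$, so the identity translation gives both comparisons in item~1.

Let $s\not\leq_S t$, so that $r\neq s$ for all $r\leq_S t$. In a word of $B_s^*$, every maximal block of the letter $2$ has length $s$. Both words of $B_r$ contain the factor $1\,2^r\,1$, so $B_r\cap\Fac(B_s)=\emptyset$ for $r\neq s$. Consequently each member of $\mathcal K_t$ is disjoint from $\Fac(B_s)$, and each member of $\mathcal L_t$ meets $\Fac(B_s)$ in at most one word.

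By Lemma~\ref{lem:count}(1), the formula $\Box_{B_s}p\in\ML{\mathcal K_s}$ has no equivalent in $\ML{\mathcal K_t}$. By Lemma~\ref{lem:count}(2), the formula $\Box_{B_s}^np\in\ML{\mathcal L_s}$, of size $n+1$, requires size at least $|B_s|^n=2^n$ in $\ML{\mathcal L_t}$. Thus $\ML{\mathcal L_s}$ is exponentially more succinct than $\ML{\mathcal L_t}$, and both comparisons in item~1 fail.
\qed
\end{proof}

\end{document}
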